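# Noise Schedules with Long Steps Exponentially Accelerate the Probability Flow ODE Sampler on Skewed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Zhu analyzed the exponential integrator for probability flow ODEs with a general noise schedule $(f,g)$. They showed that their 2-Wasserstein error bound cannot certify fewer than $\widetilde\Omega(\sqrt d/\epsilon)$ iterations. We show that the sampler itself can be exponentially faster on non-Gaussian data. Suppose that, in some orthonormal basis, the data have i.i.d. coordinates, each a skewed bounded variable plus Gaussian noise. Then there are smooth $f,g\ge0$, depending on the marginal law but not on the basis, for which the unmodified first-order sampler reaches accuracy $\epsilon$ in $O(\log^{12}(\sqrt d/\epsilon))$ iterations. Its steps overshoot the denoiser by a bounded factor, and any bound above 2 suffices. Some overshooting is necessary. For one fixed, smooth, strongly log-concave marginal in this class, every schedule that never overshoots needs $\Omega(\sqrt d/\epsilon)$ iterations, even when tuned to that marginal. This covers all variance exploding and variance preserving schedules, and all schedules that obey the stepsize condition of Gao and Zhu.

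## 1 Introduction

A diffusion model adds noise to data and generates samples by undoing the noise (Song et al., 2021). For a data distribution $p_0$ on $\mathbb R^d$, the noising process is
$$
\mathrm d\mathbf x_t=-f(t)\mathbf x_t\,\mathrm dt+g(t)\,\mathrm d\mathbf B_t,\qquad \mathbf x_0\sim p_0,
$$
where $f,g\ge0$ are continuous scalar functions. Let $p_t$ be the density of $\mathbf x_t$. The probability flow ODE
$$
\frac{\mathrm d\tilde{\mathbf x}_t}{\mathrm dt}=f(T-t)\tilde{\mathbf x}_t+\tfrac12g(T-t)^2\,\nabla\log p_{T-t}(\tilde{\mathbf x}_t)
$$
carries $p_T$ to $p_0$. A sampler discretizes this ODE, starting from a Gaussian.

Gao and Zhu (2025) bounded the $\mathcal W_2$ error of the exponential integrator for general $f,g$ and smooth strongly log-concave data. Their best examples need $\widetilde O(\sqrt d/\epsilon)$ iterations. In their Section 3.3 they ask whether other choices of $f,g$ do better. They prove that none does, under mild conditions, *if the error is measured by their upper bound*. That bound also requires a small stepsize $\eta$, and in particular $\eta\max f\le\log2$.

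The true error may behave differently. On Gaussian data a sampler computes a rational function of the covariance, and well-chosen coefficients give exponential convergence (Becker et al., 2026). That argument needs a linear score. This leaves the following question.

> *For a given non-Gaussian data distribution, can the choice of $f$ and $g$ alone bring the true iteration complexity below $\sqrt d/\epsilon$?*

**Our Contributions.**

- We construct schedules with iteration complexity $O(\log^{12}(\sqrt d/\epsilon))$ for a nonparametric class of data with independent skewed components (Theorem 2). The class contains both strongly log-concave and multimodal distributions. The update rule and the prior are those of Gao and Zhu, and polynomially small score errors are tolerated.
- We prove that the true error is $\Omega(\sqrt d/K)$ after $K$ iterations if no step moves past the denoiser (Theorem 3). The data distribution is fixed *before* the schedule is chosen. The bound has no logarithmic loss and is attained.
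- Both results apply to a two-component Gaussian mixture marginal with condition number arbitrarily close to 1 (Corollary 4). On this example the $\sqrt d/\epsilon$ barrier is real under the stepsize condition, and it fails exponentially without that condition.
- For the construction, we show that the sampler at high noise can simulate a deep network of width one, and that such networks approximate the exact flow at a stretched-exponential rate. For the lower bound, we use a rank statistic that is insensitive, to first order, to retuning the noise levels.

### 1.1 Related Work

Schedules are often tuned to a dataset in practice (Sabour et al., 2024; Shaul et al., 2024). The results we know in which tuning improves the *order* of convergence concern Gaussian data. Hurault et al. (2026) cancel the leading error in one Gaussian eigendirection, and Levy and Elad (2026) study exact finite-step Gaussian sampling. Liu (2026) samples Gaussians by rational approximation.

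The closest work is Becker et al. (2026). Their Euler-type method Zoloflow samples centered Gaussians of condition number $\kappa$ with $O(\log\kappa\log(\sqrt d/\epsilon))$ scores. For general strongly log-concave data they use collocation instead, and need $\sqrt d\,\mathrm{polylog}(\kappa d/\epsilon)$ scores. The high-accuracy samplers of Gatmiry et al. (2026) and Chen et al. (2026) also change the algorithm. Their guarantees cover far more distributions than ours, but grow polynomially with $d$ on our examples.

On the negative side, Jiao et al. (2026) use a Gaussian example to show that DDIM has order at most one on grids of mesh $O(1/K)$. There the grid determines the coefficients of the update, whereas in Theorem 3 the grid and the coefficients are both free. Xun and Price (2026) prove that $\widetilde\Omega(\sqrt d)$ approximate score queries are needed in the worst case over a broad class. This does not conflict with Theorem 2, which uses the product structure and the marginal law.

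Several ideas come from other areas. Long steps accelerate gradient descent (Young, 1953; Altschuler and Parrilo, 2025). Residual networks with one neuron per layer are universal approximators (Lin and Jegelka, 2018), and Li et al. (2023) approximate increasing functions by flows. Our quantitative approximation combines the exponential accuracy of the trapezoidal rule (Trefethen and Weideman, 2014) with an iteration on shrinking complex strips, in the manner of Neishtadt (1984). The rank statistic is that of Mann and Whitney (1947).

**Notations.**

- $\mathcal L(X)$ is the law of $X$, and $\|X\|_{L_2}=(\mathbb E\|X\|^2)^{1/2}$.
- $G,G',Z$ are standard normal variables, with density $\varphi$ and distribution function $\Phi$.
- $\mathbb S_r=\{z\in\mathbb C:|\operatorname{Im}z|<r\}$.
- The constants $C$ and the constants in $O(\cdot)$ never depend on $d,\epsilon,K$ or the schedule.

## 2 Preliminaries

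A *schedule* consists of $f$, $g$, a stepsize $\eta$ and a number of iterations $K$. Put $T=K\eta$, $t_k=T-(k-1)\eta$ and
$$
\alpha(t)=e^{-\int_0^tf},\qquad \tau(t)=\int_0^t\frac{g^2}{\alpha^2},\qquad \tau_k=\tau(t_k).
$$
Given a score estimate $\hat{\mathbf s}$, the sampler of Gao and Zhu draws $\mathbf u_0\sim\mathcal N(0,\alpha(T)^2\tau(T)I_d)$ and iterates
$$
\mathbf u_k=\frac{\alpha(t_{k+1})}{\alpha(t_k)}\mathbf u_{k-1}+\frac12\hat{\mathbf s}(\mathbf u_{k-1},t_k)\int_{t_{k+1}}^{t_k}\frac{\alpha(t_{k+1})}{\alpha(t)}g(t)^2\,\mathrm dt,\qquad 1\le k\le K. \tag{1}
$$

Let $S_\tau$ be the score of $p_0*\mathcal N(0,\tau I_d)$, so that $\nabla\log p_t(\mathbf x)=S_{\tau(t)}(\mathbf x/\alpha(t))/\alpha(t)$. With exact scores, the variables $\mathbf y_k=\mathbf u_k/\alpha(t_{k+1})$ satisfy
$$
\mathbf y_k=\mathbf y_{k-1}+h_kS_{\tau_k}(\mathbf y_{k-1}),\qquad h_k=\frac12\int_{t_{k+1}}^{t_k}\frac{\alpha(t)}{\alpha(t_k)}\tau'(t)\,\mathrm dt. \tag{2}
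$$
Here $\mathbf y_0\sim\mathcal N(0,\tau_1I_d)$ and $\mathbf y_K=\mathbf u_K$. Since $\alpha\le1$, an error of size $M$ in $\hat{\mathbf s}$ becomes an error of size at most $M$ in $S_{\tau_k}$.

By Tweedie's formula, the denoiser (the posterior mean of the data) is $\mathbf y+\tau S_\tau(\mathbf y)$. Step $k$ therefore covers the fraction $h_k/\tau_k$ of the way to the denoiser. We say that a schedule has **relaxation at most $\omega$** if
$$
h_k\le\omega\tau_k\quad\text{for all }k.
$$
Relaxation at most 1 means that no step overshoots the denoiser.

**Lemma 1.**

*(a) A schedule has relaxation at most 1 in each of these cases: it is variance exploding (VE, $f\equiv0$); it is variance preserving (VP, $g^2=2f$); or $\eta\max_{[0,T]}f\le\log2$.*

*(b) Let $\tau_1>\dots>\tau_K>\tau_{K+1}=0$ and $h_k\ge(\tau_k-\tau_{k+1})/2$. For any $\eta>0$ there are smooth $f,g\ge0$ that produce these values in (2).*

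## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** *The data have the form $\mathbf x_0=Q(\zeta_1+G_1,\dots,\zeta_d+G_d)^\top$ with $Q$ orthogonal. The $G_i$ are standard normal, the $\zeta_i$ are copies of a variable $\zeta$, and all of them are independent. Moreover $|\zeta|\le B$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^3>0$.*

Negative skewness is covered by replacing $(Q,\zeta)$ with $(-Q,-\zeta)$. The negative log-density of $\zeta+G$ has second derivative $1-\operatorname{Var}(\zeta\mid\zeta+G=x)$. Hence $p_0$ is smooth and strongly log-concave when $B<1$.

Define the tilted mean
$$
m(x,t)=\frac{\mathbb E[\zeta e^{x\zeta-t\zeta^2/2}]}{\mathbb E[e^{x\zeta-t\zeta^2/2}]},\qquad \psi(x)=m(x,0).
$$
The score of $\zeta+\sqrt{1+\tau}\,G$ at $y$ is $q\,(m(qy,q)-y)$, where $q=1/(1+\tau)$. In the basis $Q$, recursion (2) thus splits into $d$ independent copies of
$$
y_k=(1-\lambda_k)y_{k-1}+\lambda_k\,m(q_ky_{k-1},q_k),\qquad y_0=\sqrt{\tau_1}\,Z, \tag{3}
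$$
where $q_k=1/(1+\tau_k)$ and $\lambda_k=h_kq_k$. We call $q_k$ the *level* of step $k$.

The lower bound needs the skew to keep its sign under tilting.

**Assumption 2.** *We have $\zeta=\delta\xi$, where $\delta>0$, $|\xi|\le1$ and $\mathbb E\xi=0$. For some $c_0>0$, the function $\psi_\xi(x)=\mathbb E[\xi e^{x\xi}]/\mathbb E[e^{x\xi}]$ satisfies*
$$
\psi_\xi(x)+\psi_\xi(-x)\ge c_0\min(1,x^2)\qquad\text{for all }x\in\mathbb R.
$$

Letting $x\to0$ shows that $\mathbb E\xi^3\ge c_0$.

### 3.2 Main Result

**Theorem 2.** *Suppose Assumption 1 holds and let $\omega>2$. There is a constant $C$, depending only on $\omega$ and the law of $\zeta$, with the following property. For every $d\ge1$ and $0<\epsilon\le\sqrt d/2$ there is a schedule with smooth $f,g\ge0$, relaxation at most $\omega$, and*
$$
K\le C\log^{12}(\sqrt d/\epsilon),\qquad \tau(T)\le C(\sqrt d/\epsilon)^{20},
$$
*for which the sampler (1) satisfies $\mathcal W_2(\mathcal L(\mathbf u_K),p_0)\le\epsilon$. The schedule does not depend on $Q$. The conclusion holds for every score estimate with*
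$$
\sup_{\mathbf x,k}\|\hat{\mathbf s}(\mathbf x,t_k)-\nabla\log p_{t_k}(\mathbf x)\|\le C^{-1}(\epsilon/\sqrt d)^{30}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the scores are exact. There are $\delta_0,c,C>0$, depending only on the law of $\xi$, such that the following holds for $\delta\le\delta_0$ and all $d,K\ge1$. Every schedule with $K$ iterations and relaxation at most 1 satisfies*
$$
\mathcal W_2(\mathcal L(\mathbf u_K),p_0)\ge c\,\delta^3\,\frac{\sqrt d}{K}.
$$
*The VP schedule with $f(t)=1/(T+\eta-t)$ has error at most $C\sqrt d/K$.*

**Remark (Scope of the lower bound).** The proof uses only the form (2) and the inequalities $0\le h_k\le\tau_k$. The noise levels may come in any order, and the prior may be any centered isotropic Gaussian. In particular, the bound covers DDIM on every grid.

**Remark (Scope of the construction).** Theorem 2 is an existence result for a tuned schedule. It does not give one schedule for all strongly log-concave distributions. It also asks for much more accurate scores than the corollaries of Gao and Zhu do. We have not optimized the exponents.

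### 3.3 Examples

**Example 1.** Let $\xi$ equal $2/3$ with probability $1/3$ and $-1/3$ otherwise. The marginal law is
$$
\pi_\delta=\tfrac23\,\mathcal N(-\delta/3,1)+\tfrac13\,\mathcal N(2\delta/3,1).
$$
Let $K_\omega(\epsilon)$ be the least number of iterations with which some schedule of relaxation at most $\omega$ reaches accuracy $\epsilon$, using exact scores.

**Corollary 4.** *Fix a sufficiently small $\delta>0$ and let $p_0=\pi_\delta^{\otimes d}$. Then $(1-\delta^2/4)I_d\preceq-\nabla^2\log p_0\preceq I_d$. For $\epsilon\le\sqrt d/2$,*
$$
K_1(\epsilon)=\Theta(\sqrt d/\epsilon),\qquad K_\omega(\epsilon)=O\big(\log^{12}(\sqrt d/\epsilon)\big)\quad\text{for every }\omega>2.
$$

*Table 1: Iteration complexity of the best schedule in each family, for the distribution in Corollary 4.*

| Family of schedules | Iterations |
|---|---|
| VE, any $g$ | $\Omega(\sqrt d/\epsilon)$ |
| VP, any $f$ | $\Theta(\sqrt d/\epsilon)$ |
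| Any $f,g$ with $\eta\max f\le\log2$ | $\Omega(\sqrt d/\epsilon)$ |
| Any $f,g$ with relaxation at most 1 | $\Theta(\sqrt d/\epsilon)$ |
| Any $f,g$ with relaxation at most $\omega$, where $\omega>2$ | $O(\log^{12}(\sqrt d/\epsilon))$ |

**Example 2.** Theorem 2 does not need log-concavity. It applies to every centered finite mixture of unit-variance Gaussians with nonzero third moment. For instance, it applies to $\pi_\delta^{\otimes d}$ with large fixed $\delta$, which has $2^d$ modes.

## 4 Outline of the Proofs of Theorems 2 and 3

Both proofs refer to the scalar flow
$$
\partial_rV_r(z)=m(rV_r(z),r^2),\qquad V_0(z)=z. \tag{4}
$$
The variable $V_r(Z)$ has the law of $G+r\zeta$ (Lemma 8), so $V_1(Z)$ is an exact sample of the marginal.

For Theorem 2, call a map $\chi(u)=au+b\psi(u)+c$ a *unit*. Since $\psi$ is a bounded increasing function, a composition of units is a network of width one. We first approximate $V_1$ by such a network.

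**Proposition 5.** *For every large integer $N$ there are units $\chi_1,\dots,\chi_n$, with $n\le CN^{11}$, such that*
$$
\|\chi_n\circ\dots\circ\chi_1(Z)-V_1(Z)\|_{L_2}\le e^{-N}.
$$
*Their coefficients are at most $N^C$ in absolute value, and every composition $\chi_j\circ\dots\circ\chi_i$ with $i\le j$ is $N^C$-Lipschitz.*

Next we make the sampler run this network. At a small level $q$, a step with $\lambda$ near 1 applies $\psi$ to a state of size $1/q$. The difficulty is the constant $c$, because (3) has no free additive term. Skewness supplies one. The fixed point of a step at level $q$ is close to $-q\,\mathbb E\zeta^3/2$, so it moves as $q$ changes. Contracting towards one fixed point and expanding away from the next produces a translation. The expansion is the part that needs relaxation above 2.

**Proposition 6.** *Let $\omega>2$, let $N$ be large, and let the units be as in Proposition 5. There is a schedule with smooth $f,g\ge0$, relaxation at most $\omega$, $K\le CN^{12}$ and $\tau_1=4e^{20N}$ for which the output of (3) satisfies*
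$$
\|y_K-\chi_n\circ\dots\circ\chi_1(Z)\|_{L_2}\le e^{-N}.
$$
*This remains true if each score value is perturbed arbitrarily by at most $e^{-30N}$.*

For Theorem 3, we compare the output with an independent noisy copy of the data. Let $\zeta'+G'/R$ be such a copy. An exact sample $\zeta+G$ exceeds it with probability exactly $1/2$ for every $R>0$, because their difference is symmetric. We follow this probability along the sampler. Changing the level of a step has no first-order effect on it. The second-order effect has the same sign as the discretization error, so the two cannot cancel.

**Proposition 7.** *Under the assumptions of Theorem 3, let $q_k\in(0,1]$, $\lambda_k\in[0,1)$ and $\tau_1\ge0$ be arbitrary. Then the output of (3) satisfies $\mathcal W_2(\mathcal L(y_K),\mathcal L(\zeta+G))\ge c\delta^3/K$.*

## 5 Conclusion

On a fixed non-Gaussian, strongly log-concave distribution, the best iteration complexity of the exponential integrator depends on how far its steps may go. It is $\Theta(\sqrt d/\epsilon)$ if they stop at the denoiser. It is polylogarithmic if they may go slightly more than twice as far.

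We leave three cases open: relaxation in the range $1<\omega\le2$; symmetric marginals, for which both of our mechanisms vanish; and data with dependent components.

---

# Appendix

Appendix A collects basic facts about $m$. Appendix B proves the theorems and propositions. Appendix C proves two lemmas, and Appendix D verifies Example 1.

## A Key Quantities

| Quantity | Definition |
|---|---|
| $\kappa_2,\ \kappa_3$ | $\mathbb E\zeta^2,\ \mathbb E\zeta^3$ |
| $D$ | $\int_{\mathbb R}\psi'$ |
| $\rho$ | $1/(2+2B)$ |
| $\varphi_r,\ \Phi_r$ | density and distribution function of $G+r\zeta$ |

**Lemma 8.**

*(a) On $\mathbb R^2$ we have $|m|\le B$ and $\partial_xm\ge0$, and every partial derivative of $m$ is bounded. At the origin, $m=0$, $\partial_xm=\kappa_2$ and $\partial_tm=-\kappa_3/2$.*

*(b) On $\mathbb R$ we have $\psi'>0$ and $|\psi''|\le2B\psi'$. Also $0<D\le2B$.*

*(c) For real $t$, the function $m(\cdot,t)$ is holomorphic and bounded by $2B$ on $\mathbb S_{2\rho}$.*

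*(d) We have $\partial_r\Phi_r(v)=-\varphi_r(v)\,m(rv,r^2)$, and $V_r(Z)$ has density $\varphi_r$.*

*Proof.* The derivatives of $m$ are joint cumulants of $\zeta$ and $-\zeta^2/2$ under the tilted law. In particular, $\psi'$ is a variance and $\psi''$ is a third central moment. This gives (a) and (b).

On $\mathbb S_{2\rho}$ we have $|\zeta\operatorname{Im}x|<1$, so $\operatorname{Re}e^{x\zeta}\ge|e^{x\zeta}|/2$. This gives (c).

Differentiating $\Phi_r(v)=\mathbb E\Phi(v-r\zeta)$ gives the identity in (d). By (4), $\Phi_r(V_r(z))$ is then constant in $r$, so it equals $\Phi(z)$. ∎

We often use the following telescoping bound. Suppose $u_j=\chi_j(u_{j-1})$ and $\hat u_j=\chi_j(\hat u_{j-1})+e_j$, with $\hat u_0=u_0+e_0$. If all compositions of consecutive maps $\chi_j$ are $P$-Lipschitz, where $P\ge1$, then
$$
|\hat u_j-u_j|\le P\sum_{i\le j}|e_i|. \tag{5}
$$

## B Proofs of the Main Results

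### B.1 Proof of Theorem 2

In this subsection, constants depend only on $\omega$ and the law of $\zeta$, and $N$ is at least such a constant $N_0$.

Take $N=\max(N_0,\lceil\log(2\sqrt d/\epsilon)\rceil)$ and use the schedule of Proposition 6. Write $Q^\top\mathbf y_0=\sqrt{\tau_1}(Z_1,\dots,Z_d)^\top$. Each coordinate of $Q^\top\mathbf y_k$ follows (3), with score errors at most $e^{-30N}$ if the constant in the theorem is large enough.

By Propositions 5 and 6, the $i$-th output coordinate is within $2e^{-N}$ of $V_1(Z_i)$ in $L_2$. The vector $Q(V_1(Z_1),\dots,V_1(Z_d))^\top$ has law $p_0$. Hence $\mathcal W_2(\mathcal L(\mathbf u_K),p_0)\le2\sqrt d\,e^{-N}\le\epsilon$. ∎

#### B.1.1 Proof of Proposition 5

Put $\Delta=1/(120N^2)$. The next lemma, proved in Appendix C, composes many steep sigmoids. The result is exponentially close to a map that is holomorphic on the whole original strip and has a nearly prescribed derivative.

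**Lemma 9.** *There is $c_1>0$ such that the following holds for large $N$. Let $r>\Delta$ and $0<\gamma\le c_1N^{-6}$. Let $\beta$ be holomorphic on $\mathbb S_r$ and real on $\mathbb R$, with*
$$
|\beta(z)|\le\gamma\min(1,e^{9N-|\operatorname{Re}z|}).
$$
*Then there is a holomorphic $F$ on $\mathbb S_r$, real on $\mathbb R$, with these properties.*

*(a) $|F(z)-z|\le CN\gamma$ on $\mathbb S_r$, and $|F'-1-\beta|\le\gamma/8$ on $\mathbb S_{r-\Delta}$.*

*(b) There is a composition $\hat F$ of at most $CN^4$ maps*
$$
z\mapsto z+b\,\psi(s(z-c)),\qquad |b|\le1,\quad 1\le s\le CN^2,\quad |c|\le12N, \tag{6}
$$
*with $\sup_{\mathbb R}|\hat F-F|\le e^{-3N}$. Every composition of consecutive maps in $\hat F$ is $e^{C\gamma}$-Lipschitz on $\mathbb R$.*

**Splitting the flow.** Let $\gamma=c_1N^{-6}$, and cut $[0,1]$ into $n_0=\lceil C/\gamma\rceil$ equal intervals. Let $H$ be the backward flow map of (4) over one of them.

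By Lemma 8(c) and Cauchy's estimate, the vector field and its derivative are bounded on $\mathbb S_\rho$. So, for $C$ large enough, $H$ is holomorphic on $\mathbb S_{\rho/2}$ and real on $\mathbb R$, with $|H(z)-z|\le\gamma$ and $|H'-1|\le\gamma$. We approximate the forward map $H^{-1}$.

**Halving the distortion.** Put $J=3N$. For $0\le j\le J$ define
$$
\gamma_j=2^{-j}\gamma,\qquad r_j=\frac1{10N}-2j\Delta,\qquad L_j=9N-2j,
$$
and let $\mathcal R_j=\mathbb S_{r_j}\cap\{|\operatorname{Re}z|\le L_j\}$. Note that $r_j\ge1/(20N)$.

Starting from $H_0=H$, we construct holomorphic maps $H_{j+1}=H_j\circ F_j$, real on $\mathbb R$, such that
$$
|H_j'-1|\le\gamma_j\ \text{ on }\mathcal R_j,\qquad |H_j'|\le(1+\gamma)\prod_{i<j}(1+2\gamma_i)\le2\ \text{ on }\mathbb S_{r_j}. \tag{7}
$$

Assume (7) for $j$, and write $w=H_j'-1$. Let $\sigma(x)=1/(1+e^{-x})$ and
$$
W(z)=\sigma\big(10N(L_j-1-z)\big)\,\sigma\big(10N(L_j-1+z)\big).
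$$
For $|\operatorname{Im}x|\le1$ we have $|\sigma(x)|\le\min(1,e^{\operatorname{Re}x})$, and $1-\sigma(x)=\sigma(-x)$. So on $\mathbb S_{r_j}$:

- $|W|\le1$ everywhere;
- $|1-W|\le2e^{-10N}$ when $|\operatorname{Re}z|\le L_j-2$;
- $|W|\le e^{-10N}e^{L_j-|\operatorname{Re}z|}$ when $|\operatorname{Re}z|\ge L_j$.

We have $|w|\le\gamma_j$ on $\mathcal R_j$, $|w|\le3$ on $\mathbb S_{r_j}$, and $3e^{-10N}\le\gamma_j$. Hence $\beta=-Ww$ satisfies the hypothesis of Lemma 9 with parameters $(r_j,\gamma_j)$. Let $F_j$ and $\hat F_j$ be the resulting maps.

Since $|F_j(z)-z|\le CN\gamma\le\Delta/16$, the map $H_{j+1}=H_j\circ F_j$ is defined on $\mathbb S_{r_{j+1}}$. There $|F_j'-1|\le2\gamma_j$, which gives the second bound in (7). For the first bound, write
$$
H_{j+1}'-1=(w\circ F_j-w)+(1-W)w+(F_j'-1-\beta)+(w\circ F_j)(F_j'-1).
$$
Cauchy's estimate gives $|w'|\le\gamma_j/\Delta$ within distance $\Delta$ of $\mathcal R_{j+1}$. On $\mathcal R_{j+1}$ the four terms are therefore at most $\gamma_j/16$, $\gamma_j/16$, $\gamma_j/8$ and $2\gamma_j^2$. Their sum is at most $\gamma_{j+1}$, which completes the induction.

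**Approximating one piece.** Let $z_0=H_J(0)$. Then $|z_0|\le\gamma+\sum_jCN\gamma_j\le1$. By (7),
$$
|H_J(z-z_0)-z|\le3N\gamma_J\le e^{-2N}\qquad\text{for }z\in[-2N,2N].
$$
Now apply $H^{-1}$, which is 2-Lipschitz on $\mathbb R$, and replace each $F_j$ by $\hat F_j$ using (5). This gives
$$
|\hat F_0\circ\dots\circ\hat F_{J-1}(z-z_0)-H^{-1}(z)|\le Ce^{-2N}\qquad\text{for }z\in[-2N,2N]. \tag{8}
$$

**Joining the pieces.** Concatenate these compositions over the $n_0$ intervals. The result consists of $O(N^6\cdot N\cdot N^4)$ translations and maps of the form (6). Every composition of consecutive maps has Lipschitz constant at most $\exp(Cn_0\sum_j\gamma_j)=O(1)$.

For $|z|\le N$ the exact flow stays in $[-N-B,N+B]\subset[-2N,2N]$. By (5) and (8), the total error at such $z$ is $O(N^6e^{-2N})$. For $|z|>N$ the error is $O(|z|)$, since both maps are Lipschitz. So the error in $L_2$ is at most $e^{-N}$.

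Finally, a translation is a unit, and (6) is the unit $z\mapsto s(z-c)$ followed by the unit $u\mapsto u/s+b\psi(u)+c$. This splitting increases the Lipschitz constants by a factor of at most $CN^2$. ∎

#### B.1.2 Proof of Proposition 6

**Setup.** The unit $au+b\psi(u)+c$ is the composition of $u\mapsto-au-b\psi(u)-c'$ and $u\mapsto-u-c''$, where $c'-c''=c$ and $c',c''\in[1,1+|c|]$. After doubling $n$, we may assume that every unit has the form
$$
\chi(u)=au+b\psi(u)-c,\qquad c\ge1.
$$

Put $q=e^{-10N}$ and $\nu_i=q(1+i/n)$ for $0\le i\le n$. The first step has $\tau_1=4/q^2$ and $\lambda_1=1/2$. It gives $\nu_0y_1=Z+O(q)$, including the score error.

Every later step is assigned a *nominal level* $\nu\in\{\nu_0,\dots,\nu_n\}$, in nondecreasing order. Its actual level is $q_k=\nu+kq^2/K$. The $\tau_k$ are then strictly decreasing.

Including a score error of at most $q^3$, such a step reads $y\mapsto(1-\lambda)y+\lambda\hat m$, where $|\hat m-m(q_ky,q_k)|\le q^2$. By Lemma 8(a), $\hat m$ is bounded and
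$$
|\hat m-\psi(\nu y)|\le Cq(1+|\nu y|), \tag{9}
$$
$$
|\hat m-\nu(\kappa_2y-\kappa_3/2)|\le Cq^2(1+y^2), \tag{10}
$$
$$
|\hat m+\nu\kappa_3/2|\le Cq(q+|y|). \tag{11}
$$

**Simulating unit $i$.** Write $\nu=\nu_{i-1}$ and $\nu'=\nu_i$, and let the current state be $u/\nu$. Write $O^*(x)$ for a quantity bounded in absolute value by $N^C(1+u^2)x$. If $|b|<q^{1/4}$, replace $b$ by $q^{1/4}$. This changes $\chi$ by $O(q^{1/4})$, uniformly in $u$. The simulation has three stages.

1. *Activation.* Take one step at nominal level $\nu$ with $\lambda=1-\nu a/b$. By (9), the new state $y'$ satisfies
$$
by'=au+b\psi(u)+O^*(q),\qquad 1+y'^2=O^*(q^{-1/2}).
$$

2. *Contraction.* Put $\Lambda=2nc/(\kappa_3q)$. Take one step at nominal level $\nu$ with $\lambda=1+\nu\kappa_2+b/\Lambda$. By (10) and (11), the new state is
$$
y''=-by'/\Lambda-\nu\kappa_3/2+O^*(q^{3/2}).
$$
Since $(\nu'-\nu)\kappa_3/2=c/\Lambda$, this gives
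$$
x_0:=y''+\nu'\kappa_3/2=-\chi(u)/\Lambda+O^*(q^{3/2}).
$$

3. *Expansion.* Let $l$ be the least positive odd integer for which $\varrho:=(\Lambda/\nu')^{1/l}\le\omega/2$. Then $\varrho>1$ and $l=O(N)$. Take $l$ steps at nominal level $\nu'$ with $\lambda=1+\varrho$. Let $x_j$ be the state after $j$ of them, plus $\nu'\kappa_3/2$. By (11),
$$
x_{j+1}=-\varrho x_j+(1+\varrho)(\hat m+\nu'\kappa_3/2)=-\varrho x_j+O\big(q(q+|x_j|)\big).
$$
The discrete Gronwall inequality yields $|x_l/(-\varrho)^l-x_0|\le Clq(q+|x_0|)$.

Since $(-\varrho)^l=-\Lambda/\nu'$, the state at the end of the three stages is
$$
\big(\chi_i(u)+O^*(q^{1/4})\big)/\nu_i. \tag{12}
$$
For the last unit, use $\Lambda$ in place of $\Lambda/\nu'$ when choosing $l$ and $\varrho$. The output is then $\chi_n(u)+O^*(q^{1/4})$, without the factor $1/\nu_n$.

**Admissibility.** The number of steps is $K=O(nN)=O(N^{12})$. In stages 1 and 2 we have $|\lambda-1|\le N^Cq^{3/4}$. So every step has $1/2\le\lambda_k\le1+\omega/2$.

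It follows that $h_k=\lambda_k(1+\tau_k)>\tau_k/2$, and Lemma 1(b) provides $f$ and $g$. Moreover $h_k/\tau_k=\lambda_k/(1-q_k)\le\omega$ for large $N$, because $1+\omega/2<\omega$.

**Total error.** Let $u_j=\chi_j\circ\dots\circ\chi_1(Z)$. Applying (5) to the constant sequence $0$ gives $|u_j|\le N^C(1+|Z|)$.

Suppose $|Z|\le q^{-1/16}$. By (5), (12) and induction on $j$, the simulated value of $u_j$ has error at most $N^Cq^{1/8}\le e^{-N}/2$. The induction closes because an error below 1 keeps the factor $1+u^2$ below $N^Cq^{-1/8}$.

For arbitrary $Z$, every step satisfies $|y_k|\le C(1+|y_{k-1}|)$. Hence $|y_K|+|u_n|\le e^{CN^{12}}(1+|Z|)$. The event $|Z|>q^{-1/16}$ therefore contributes at most $\exp(CN^{12}-q^{-1/8}/4)$ to the squared error. This is less than $e^{-2N}/2$ for large $N$. ∎

### B.2 Proof of Theorem 3

In the basis $Q$, both the output and the data have i.i.d. coordinates. Their $\mathcal W_2$ distance is therefore $\sqrt d$ times the distance between the marginals. Relaxation at most 1 gives $\lambda_k\le\tau_k/(1+\tau_k)<1$, so Proposition 7 gives the lower bound.

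For the upper bound, put $r_k=(k+1)/(K+1)$. The stated VP schedule has $\alpha(t_k)=r_{k-1}$. By (19) in Appendix C, $q_k=r_{k-1}^2$ and $\lambda_k=1-r_{k-1}/r_k$. So $v_k=r_ky_k$ satisfies
$$
v_k=v_{k-1}+(r_k-r_{k-1})\,m(r_{k-1}v_{k-1},r_{k-1}^2),\qquad v_0=\sqrt{1-r_0^2}\,Z.
$$
This is Euler's method for (4). The vector field is uniformly Lipschitz, $|\partial_r^2V_r(Z)|\le C(1+|Z|)$, and $|v_0-V_{r_0}(Z)|\le C(1+|Z|)/K$. Hence $|y_K-V_1(Z)|\le C(1+|Z|)/K$. ∎

#### B.2.1 Proof of Proposition 7

Constants now depend only on the law of $\xi$, and $\delta$ is small. If $m_\xi$ denotes the tilted mean of $\xi$, then $m(x,t)=\delta\,m_\xi(\delta x,\delta^2t)$. Therefore
$$
|m|\le\delta,\qquad \partial_x^i\partial_t^jm=O(\delta^{1+i+2j}). \tag{13}
$$

**Normalization.** If $\tau_1=0$, the output is constant and the distance is at least 1. Otherwise put
$$
r_0=\tau_1^{-1/2},\qquad r_k=\frac{r_{k-1}}{1-\lambda_k},\qquad a_k=\frac{q_k}{r_{k-1}},\qquad R=r_K.
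$$
The variables $v_k=r_ky_k$ satisfy
$$
v_k=v_{k-1}+(r_k-r_{k-1})\,m(a_kv_{k-1},q_k),\qquad v_0=Z.
$$
Thus $|y_K-Z/R|\le\delta$, and the distance is at least $|1/R-1|-2\delta$. We may therefore assume $1/2\le R\le2$.

For $r\in[r_{k-1},r_k)$ set $(\underline r,a,q)=(r_{k-1},a_k,q_k)$. For $r\in[0,r_0)$ set $(\underline r,a,q)=(0,0,0)$. In all cases $q=a\underline r\le1$. At time $r$, the velocities of the sampler and of the exact flow are
$$
b(v)=m(av,q),\qquad b^*(v)=m(rv,r^2).
$$
Interpolate the iterates by $v(0)=Z$ and $v'(r)=b(v(\underline r))$. Then $v(r_k)=v_k$ and $|v(r)-Z|\le2\delta$. We write $V_r$ for $V_r(Z)$.

**The rank statistic.** Define
$$
U(r)=\mathbb E\,\Phi_r(v(r))-\tfrac12,
$$
so that $U(0)=0$. For an exact sample, symmetry gives
$$
\mathbb E\,\Phi_R(R(\zeta+G))=\mathbb P\big(R(\zeta-\zeta')+RG-G'\ge0\big)=\tfrac12.
$$
The function $y\mapsto\Phi_R(Ry)$ is 1-Lipschitz. Hence
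$$
\mathcal W_2(\mathcal L(y_K),\mathcal L(\zeta+G))\ge U(R). \tag{14}
$$

Put $\Psi=\varphi_r\cdot(b-b^*)$. By Lemma 8(d), away from the points $r_k$ we have $U'=I_0+I_1+I_2$, where
$$
I_0=\int\varphi_r^2\,(b-b^*)\,\mathrm dv,\qquad I_1=\mathbb E\Psi(v(r))-\mathbb E\Psi(V_r),
$$
$$
I_2=\mathbb E\big[\varphi_r(v(r))\,\big(b(v(\underline r))-b(v(r))\big)\big].
$$

Let $A\ge1$ be a constant chosen below, and assume $\delta\le1/A$. Define the *defect* $e=e(r)\ge0$ by
$$
e^2=\begin{cases}\delta^2\big[(a-r)^2+a(r-\underline r)\big],&a\le A,\\[2pt] \min(1,\delta a)^2,&a>A.\end{cases}
$$
Let $\mathcal E=\int_0^Re\,\mathrm dr$, which is $O(1)$. We will prove
$$
I_0\ge c\,\delta e^2,\qquad |I_1|\le C\delta^2e\,\mathcal E,\qquad |I_2|\le C\delta^2e^2. \tag{15}
$$

**Bounding $I_0$ when $a>A$.** Since $\mathbb E\zeta=0$, we have $\int|\varphi_r^2-\varphi^2|=O(\delta^2)$. By (13), replacing $\varphi_r$ by $\varphi$ and setting the second argument of $m$ to zero changes $I_0$ by $O(\delta^3)$. Also $\int\varphi^2\,m(rv,0)\,\mathrm dv=O(\delta^3)$, because the linear Taylor term is odd in $v$. Assumption 2 then gives
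$$
I_0=\delta\int\varphi(v)^2\,\psi_\xi(\delta av)\,\mathrm dv+O(\delta^3)\ge c_2\delta e^2-C_2\delta^3,
$$
where $c_2$ and $C_2$ do not depend on $A$. Fix $A$ with $c_2A^2\ge2C_2$. Since $e\ge\delta A$, we get $I_0\ge c_2\delta e^2/2$.

**Bounding $I_0$ when $a\le A$.** Regard $I_0$ as a smooth function of independent variables $(\delta,r,a,q)$ in $[0,1]\times[0,2]\times[0,A]\times[0,2A]$. As expansions in $\delta$,
$$
m(x,t)=\delta^2(\mathbb E\xi^2)\,x+\tfrac12\delta^3(\mathbb E\xi^3)(x^2-t)+O(\delta^4),\qquad \varphi_r^2=\varphi^2+O(\delta^2).
$$
Using $\int\varphi^2=1/(2\sqrt\pi)$ and $\int v^2\varphi^2=1/(4\sqrt\pi)$, Taylor's theorem gives
$$
I_0=\frac{\delta^3\,\mathbb E\xi^3}{8\sqrt\pi}\Big[(a-r)^2+2(ar-q)\Big]+\delta^4\,\Upsilon(\delta,r,a,q), \tag{16}
$$
with $\Upsilon$ smooth.

Restrict to the surface $q=ar$. Clearly $I_0$ vanishes at $a=r$. Its derivative in $a$ also vanishes there, *exactly and for every $\delta$*. To see this, note that $\partial_a[m(av,ar)]$ is the covariance of $\zeta$ and $v\zeta-r\zeta^2/2$ under the tilted law. With $\zeta'$ an independent copy of $\zeta$,
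$$
\varphi_r(v)^2\,\partial_a[m(av,ar)]\Big|_{a=r}=\tfrac12\,\mathbb E\Big[(\zeta-\zeta')^2\Big(v-\tfrac{r(\zeta+\zeta')}2\Big)\varphi(v-r\zeta)\,\varphi(v-r\zeta')\Big].
$$
The product of the two Gaussian densities is symmetric about $r(\zeta+\zeta')/2$, so the integral over $v$ is zero.

The leading term of (16) has the same double zero, and hence so does $\Upsilon$. Taylor's theorem now gives $|\Upsilon|\le C[(a-r)^2+|ar-q|]$. For the sampler, $ar-q=a(r-\underline r)\ge0$. So (16) yields $I_0\ge c\,\delta e^2$ for small $\delta$.

**Bounding $I_2$.** By (13) and $q\le2a$, we have $|b(v)|\le C\delta\min(1,\delta a)(1+|v|)$. Hence
$$
|v(r)-v(\underline r)|\le C\delta\,(r-\underline r)\min(1,\delta a)(1+|Z|)\le C\delta e\,(1+|Z|). \tag{17}
$$
When $a\le A$, the last step uses $a(r-\underline r)\le2A$.

If $a\le1/\delta$, then $|b'|\le C\delta^2a$ and the first inequality in (17) give
$$
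|I_2|\le C\delta^4a^2(r-\underline r)\le C\delta^2e^2.
$$
If $a>1/\delta$, then $e=1$. The function $b$ is increasing and has total variation at most $2\delta$, so
$$
|I_2|\le\mathbb E\big[b(Z+2\delta)-b(Z-2\delta)\big]\le C\delta^2.
$$

**Bounding $I_1$.** We claim that
$$
|b(v)-b^*(v)|\le C\delta e\,(1+|v|),\qquad \int\varphi_r\,|(b-b^*)'|\,\mathrm dv\le C\delta e. \tag{18}
$$
If $a\le A$, then $|q-r^2|\le r|a-r|+a(r-\underline r)$. So $|a-r|+|q-r^2|\le Ce/\delta$, and (18) follows from (13).

If $a>A$, then $e\ge\delta$ and we bound the two velocities separately. We have $|b^*|\le C\delta^2(1+|v|)$ and $|(b^*)'|\le C\delta^2$. The bound on $b$ was given above. Finally $0\le b'\le C\delta^2a$ and $\int b'\le2\delta$, so $\int\varphi_rb'\le C\delta e$. This proves (18), which implies $\int|\Psi'|\le C\delta e$.

Next we compare $v(r)$ with $V_r$. We have
$$
(v-V)'=(b-b^*)(v(\underline r))+\big[b^*(v(\underline r))-b^*(V_r)\big],
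$$
and $b^*$ is $C\delta^2$-Lipschitz. By (17), (18), Gronwall's inequality and $|Z|\le|V_r|+1$,
$$
|v(r)-V_r|\le\varepsilon_0\,(2+|V_r|),\qquad \varepsilon_0=C\delta\mathcal E\le\tfrac12.
$$
If a point $x$ lies between $v(r)$ and $V_r$, then $|V_r-x|\le2\varepsilon_0(2+|x|)$ and $2+|x|\le\frac32(2+|V_r|)$. This event has probability at most $6\varepsilon_0\sup_v(2+|v|)\varphi_r(v)$. So the distribution functions of $v(r)$ and $V_r$ differ by at most $C\delta\mathcal E$. Integration by parts gives
$$
|I_1|\le C\delta\mathcal E\int|\Psi'|\le C\delta^2e\,\mathcal E.
$$

**Conclusion.** Integrate (15) and use $\mathcal E^2\le2\int_0^Re^2$. For small $\delta$,
$$
U(R)\ge(c\delta-C\delta^2)\int_0^Re^2\,\mathrm dr\ge\frac{c\delta}2\int_{1/4}^{1/2}e^2\,\mathrm dr.
$$
For $r\in[1/4,1/2]$ we have $e^2\ge\delta^2(r-\underline r)/32$. This follows from $(a-r)^2\ge1/64$ when $a<1/8$, from the term $a(r-\underline r)$ when $1/8\le a\le A$, and from $e\ge\delta$ when $a>A$.

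The points $r_k$ cut $[1/4,1/2]$ into at most $K+1$ intervals. By the Cauchy–Schwarz inequality,
$$
\int_{1/4}^{1/2}(r-\underline r)\,\mathrm dr\ge\frac1{32(K+1)}.
$$
Thus $U(R)\ge c\delta^3/K$, and (14) completes the proof. ∎

## C Additional Technical Proofs

### C.1 Proof of Lemma 1

(a) If $\eta\max f\le\log2$, which includes the VE case, then $\alpha(t)/\alpha(t_k)\le2$ in (2). Hence $h_k\le\tau_k-\tau_{k+1}\le\tau_k$. In the VP case,
$$
\alpha^2=\frac1{1+\tau},\qquad h_k=1+\tau_k-\sqrt{(1+\tau_k)(1+\tau_{k+1})}\le\tau_k. \tag{19}
$$

(b) On each interval $[t_{k+1},t_k]$, let $f$ be a smooth nonnegative bump supported inside the second half, with integral $\log\big(2h_k/(\tau_k-\tau_{k+1})\big)\ge0$. Let $g$ be a smooth nonnegative bump supported inside the first half, scaled so that $\int g^2/\alpha^2=\tau_k-\tau_{k+1}$ over the interval. On the support of this bump, $\alpha(t)/\alpha(t_k)=2h_k/(\tau_k-\tau_{k+1})$. So (2) returns $h_k$. ∎

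### C.2 Proof of Lemma 9

By dominated convergence there is a constant $A_1\ge1$ with
$$
\frac1D\int\min(2,|u|/A_1)\,\psi'(u)\,\mathrm du\le\frac1{16}.
$$
Put $s=A_1/\Delta$ and $\ell=\rho/(sN)$. Thus $s$ has order $N^2$ and $\ell$ has order $N^{-3}$.

**An infinite composition.** For a phase $\theta\in\mathbb S_r$ and $j\in\mathbb Z$, define
$$
E_j(z)=z+b_j\,\psi\big(s(z-\theta-j\ell)\big),\qquad b_j=\frac\ell D\,\beta(\theta+j\ell).
$$
Then $\sum_j|b_j|\le\Gamma:=CN\gamma$, and $s\Gamma=O(N^{-3})$. By Lemma 8(c), on the strip $|\operatorname{Im}(z-\theta)|<\rho/s$ the map $E_j$ moves points by at most $C|b_j|$ and is $(1+Cs|b_j|)$-Lipschitz.

Consequently, every orbit that starts in $|\operatorname{Im}(z-\theta)|<\rho/(2s)$ stays in the larger strip. Moreover
$$
\mathcal G(z,\theta)=\lim_{n,n'\to\infty}E_n\circ\dots\circ E_{-n'}(z)
$$
exists locally uniformly on that domain. The limit is holomorphic in $(z,\theta)$ and $\ell$-periodic in $\theta$. It satisfies $|\mathcal G-z|\le C\Gamma$ and
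$$
\mathcal G(z,\theta)=z+\sum_jb_j\,\psi\big(s(z-\theta-j\ell)\big)+O(s\Gamma^2). \tag{20}
$$

**Part (a).** Average over the phase:
$$
F(z)=\frac1\ell\int_0^\ell\mathcal G(z,z+t)\,\mathrm dt.
$$
This function is holomorphic on $\mathbb S_r$ and real on $\mathbb R$, and $|F(z)-z|\le C\Gamma$. By (20),
$$
F(z)=z+\frac1D\int_{\mathbb R}\beta(z+t)\,\psi(-st)\,\mathrm dt+O(s\Gamma^2).
$$
Differentiate, integrate by parts, and apply Cauchy's estimate to the remainder. On $\mathbb S_{r-\Delta}$ this gives
$$
F'(z)=1+\frac1D\int_{\mathbb R}\beta(z-u/s)\,\psi'(u)\,\mathrm du+O(s\Gamma^2/\Delta).
$$
On this strip $|\beta'|\le\gamma/\Delta$, so $|\beta(z-u/s)-\beta(z)|\le\gamma\min(2,|u|/A_1)$. The integral term is therefore within $\gamma/16$ of $\beta(z)$. The remainder is $O(N^6\gamma^2)$, which is at most $\gamma/16$ if $c_1$ is small.

**Part (b).** Fix a real $z$. Since $\rho/(2s)<r$, the function $\theta\mapsto\mathcal G(z,\theta)-z$ is holomorphic, $\ell$-periodic and bounded by $C\Gamma$ on $\mathbb S_{\rho/(2s)}$. Its $k$-th Fourier coefficient is thus at most $C\Gamma e^{-\pi|k|N}$ in absolute value. Its mean is $F(z)-z$. Hence
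$$
|\mathcal G(z,0)-F(z)|\le C\Gamma e^{-\pi N}.
$$

Let $\hat F$ be the composition of the maps $E_j$ with $\theta=0$ and $|j\ell|\le12N$. There are $O(N^4)$ of them, and each has the form (6). The omitted coefficients sum to $O(\gamma e^{-3N})$ in absolute value. By (5), $|\hat F(z)-\mathcal G(z,0)|=O(\gamma e^{-3N})$. Together these bounds give $|\hat F-F|\le e^{-3N}$ on $\mathbb R$.

For the Lipschitz bound, consider a real orbit $(z_j)$ of consecutive maps, started at $z$. We have $s|z_j-z|\le1$ and $s\ell\le1$. By Lemma 8(b), $\log\psi'$ is $2B$-Lipschitz, so
$$
\sum_js\ell\,\psi'\big(s(z_j-j\ell)\big)\le e^{4B}\int\psi'=e^{4B}D.
$$
Since $|b_j|\le\gamma\ell/D$, the derivative of the composition is at most $\exp(e^{4B}\gamma)$ in absolute value. ∎

## D Derivation of Results in Section 3.3

For the variable $\xi$ of Example 1, $\psi_\xi(x)=e^x/(2+e^x)-1/3$. Hence
$$
\psi_\xi(x)+\psi_\xi(-x)=\frac{4(\cosh x-1)}{3(4\cosh x+5)}.
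$$
This function is increasing in $|x|$ and asymptotic to $2x^2/27$ at zero, so Assumption 2 holds. Assumption 1 holds with $\mathbb E\zeta^3=2\delta^3/27$.

The variable $\zeta$ takes two values at distance $\delta$, so every conditional variance of $\zeta$ is at most $\delta^2/4$. This gives the Hessian bounds. Corollary 4 now follows from Theorems 2 and 3, and Table 1 follows from these theorems and Lemma 1(a). ∎
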